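\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\E}{\mathbf{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newtheorem{thm}{Theorem}
\newtheorem{lma}{Lemma}
\newtheorem{rmk}{Remark}
\newtheorem{defn}{Definition}
\newtheorem{assump}{Assumption}

\title{Mean-Square Stabilizability over Random-Delay Channels: Exact Conditions for Causal Output Feedback and for Receiver Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A strictly proper linear time-invariant (LTI) plant is controlled, without acknowledgments, over a channel that passes each packet through a filter drawn at random from finitely many finite impulse response (FIR) filters. Random delays and packet losses are the main example. Li, Lu, and Su found the exact mean-square stabilizability condition for LTI controllers, independent i.i.d.\ subchannels, and plants whose delays and nonminimum-phase (NMP) zeros belong to individual inputs. We find the exact condition for arbitrary causal controllers, with no restriction on the zeros or the rank of the plant. It is a finite system of linear matrix inequalities. The channel may be cross-correlated and Markov, provided that states with the same effect on the plant output have the same transition probabilities. For independent i.i.d.\ subchannels and no poles on the unit circle, the condition becomes a generalized eigenvalue problem in which the NMP zeros do not appear. For delay channels of this kind we also determine when some choice of FIR receivers permits stabilization. With one input, the test uses a Gramian weighted by the odds of packet arrival, and for minimum-phase single-input single-output plants an LTI controller attains it. In general our controller is nonlinear and periodic, and an example shows that linear time-varying controllers do not suffice.
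\end{abstract}

\section{Introduction}

Control inputs sent over a network can reach the actuator late, out of order, or not at all \cite{Hespanha,Schenato}. A basic question is how much of this randomness an unstable plant can tolerate. In \cite{Elia}, memoryless channels were represented by white multiplicative noise, to which the mean-square small-gain theorem \cite{LuSkelton} applies. Exact conditions for LTI output feedback followed in \cite{Qi} for minimum-phase (MP) plants, and in \cite{Lu2019} for NMP zeros attached to individual inputs. Cross-correlated white noise was considered in \cite{Chen}, where stabilizability was studied for two low-order systems.

Random delays give the channel a memory. They were described by a random impulse response in \cite{Su2021}, and the associated optimal control problem was solved in \cite{Li2021} for MP left-invertible plants. A predictor-like controller and a Riccati condition were given in \cite{Xu}. The closest work is that of Li, Lu, and Su \cite{LLS}. Their Theorems 2 and 3 show that a multi-input plant is mean-square stabilizable if and only if the value $\rho_{\min}$ of a generalized eigenvalue problem (GEVP) is less than one. That result has four restrictions. The plant is invertible, with each delay and NMP zero attached to one input. The subchannels are mutually independent and i.i.d.\ in time. The controller is LTI. The receiver, which combines the arriving packets, is fixed in advance.

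This work determines the limit when the controller is only required to be causal. Its contributions are the following.
\begin{enumerate}
\item For every strictly proper plant and every finite-state Markov FIR channel satisfying Assumption~\ref{A1}, stabilizability is equivalent to finitely many linear matrix inequalities (LMIs) (Theorem~\ref{T1}).
\item For i.i.d.\ channels the condition reduces to one Riccati inequality. For independent subchannels and no poles on the unit circle it is a GEVP, explicit in the delay distributions and free of NMP zeros (Theorem~\ref{T2}, Lemma~\ref{L2}). It can hold when $\rho_{\min}>1$, even for a first-order plant.
\item For independent i.i.d.\ delays with arbitrary distributions and no poles on the unit circle, we characterize stabilizability when FIR receivers are designed together with the controller (Theorem~\ref{T3}). The answer has a closed form for one input. We also obtain it for LTI controllers when the plant is single-input single-output (SISO) with no zeros on the unit circle (Theorem~\ref{T4}).
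\end{enumerate}
We do not solve the LTI problem for general plants. Section~\ref{Ex2} shows that its answer is different.

Several ideas come from earlier work. Epstein, Shi, and Murray \cite{Epstein} constrained the input so that a packet loss can be detected from the output, for plants in which a directly actuated state is measured. Signaling through the plant appears in \cite{Sahai}, and mode identification by generic inputs in \cite{Babaali}. Periodic control is known to relax limitations due to NMP zeros \cite{KPT}. We also use the Riccati method for jump systems \cite{Costa,Lun} and a stochastic form of the predictor reduction \cite{Artstein,Xu}. Receivers were designed jointly with the controller for packet drops in \cite{EliaE}, and buffering against bounded delays goes back to \cite{Luck}.

Section~\ref{S2} describes the model, Section~\ref{S3} gives the stabilizability conditions, Section~\ref{S4} contains two examples, and Section~\ref{S5} concludes.

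We write $|\cdot|$ for the Euclidean norm, $\|x\|=(\E|x|^2)^{1/2}$ for a random vector, and $\|\cdot\|_2$ for the $\mathcal H_2$ norm. The $i$th unit vector is $e_i$, $\col$ stacks its arguments, and $A^{kT}$ means $(A^k)^T$. Matrix inequalities refer to the semidefinite order.

\section{System Modeling and Problem Formulation}\label{S2}

Let $P(z)=C(zI-A)^{-1}B$ be a real plant with $m$ inputs and a minimal realization of order $n\ge1$:
\begin{equation}\label{plant}
x(k+1)=Ax(k)+Bu_d(k)+w(k),\qquad y(k)=Cx(k)+\eta(k).
\end{equation}
The controller output $u$, with $u(k)=0$ for $k<0$, reaches the plant through the channel
\begin{equation}\label{chan}
u_d(k)=\sum_{j=0}^{d}h_j(\theta_{k-j})u(k-j),\qquad h_j(\theta)\in\mathbb R^{m\times m}.
\end{equation}
Thus the packet $u(k)$ passes through the filter $h(\theta_k,z)=\sum_jh_j(\theta_k)z^{-j}$.

\begin{assump}\label{A1}
The process $\{\theta_k:k\in\mathbb Z\}$ is a stationary Markov chain on a finite set $\Theta$, each of whose elements has positive probability. If $P(z)h(\theta,z)=P(z)h(\theta',z)$, then the rows of the transition matrix indexed by $\theta$ and $\theta'$ are equal.
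\end{assump}

The main example is the \emph{random-delay channel}. The packet $u_i(k)$ is delayed by $\chi_{i,k}\in\{0,1,\dots\}\cup\{\infty\}$, where $\infty$ means loss. A \emph{receiver} for subchannel $i$ consists of real polynomials $\alpha_{i0}(z),\dots,\alpha_{i\bar\chi}(z)$ in $z^{-1}$. A packet with delay $j\le\bar\chi$ is passed through $\alpha_{ij}$, and later packets are discarded. With $\theta^i=\min\{\chi_i,\bar\chi+1\}$ and $\alpha_{i,\bar\chi+1}=0$, this gives
\begin{equation}\label{delay}
h(\theta,z)=\diag\{z^{-\theta^i}\alpha_{i,\theta^i}(z)\}_{i=1}^m,
\end{equation}
and we take $d\ge\bar\chi$. The delay channel of \cite{LLS} has constant weights $\alpha_{ij}$; its Remark 1 allows filters as well.

Every i.i.d.\ process satisfies the second part of Assumption~\ref{A1}, whatever the dependence between subchannels. So does every Markov chain in \eqref{delay} with nonzero constant weights, if $P$ has no zero column.

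\begin{assump}\label{A2}
The noise $\{v(k)\}$ is i.i.d., has zero mean and finite covariance $\Sigma_v>0$, and is independent of $\{\theta_k\}$.
\end{assump}

A \emph{causal controller} chooses $u(k)$ as a Borel function of $k$, $y(0),\dots,y(k)$, and possibly an independent random seed. It knows the model but receives no acknowledgments.

\begin{defn}
The system \eqref{plant}--\eqref{chan} is \emph{mean-square stabilizable} if some causal controller achieves $\sup_k(\|x(k)\|+\|u(k)\|)<\infty$ for $x(0)=0$, $w=Bv$, and $\eta=0$.
\end{defn}

An LTI controller that stabilizes in the sense of \cite{LLS} has this property, after a change of the feedback sign.

We now describe what the output can reveal about the channel. For $l\ge1$ let
\[
R_l(\theta)=\sum_{j=0}^{\min\{l-1,d\}}A^{l-1-j}Bh_j(\theta),\qquad g_l(\theta)=CR_l(\theta),\qquad \sigma_l(\theta)=(g_1(\theta),\dots,g_l(\theta)),
\]
and let $\sigma_0$ be constant. The packet $u(k)$ adds $R_l(\theta_k)u(k)$ to $x(k+l)$. We call $\sigma_l(\theta)$, the first $l$ Markov parameters of $P(z)h(\theta,z)$, the \emph{signature} of age $l$.

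Put $L=d+n$. Since $R_{l+1}=AR_l$ for $l>d$, observability shows that $\sigma_L(\theta)$ determines $R_l(\theta)$ for all $l>d$. Hence it determines $P(z)h(\theta,z)$. Define
\begin{gather*}
s_k=(\sigma_1(\theta_{k-1}),\dots,\sigma_L(\theta_{k-L})),\qquad
\bar x(k)=x(k)-\sum_{l=1}^LR_l(\theta_{k-l})u(k-l),\\
\zeta(k)=\col(\bar x(k),u(k-1),\dots,u(k-L)).
\end{gather*}
Only packets of age greater than $L$ contribute to $\bar x$, so
\begin{equation}\label{xbar}
\bar x(k+1)=A\bar x(k)+R_{L+1}(\theta_{k-L})u(k-L)+w(k).
\end{equation}
Together with the shift of the stored inputs, this defines matrices $\cA_s$ such that
\begin{equation}\label{lift}
\zeta(k+1)=\cA_{s_k}\zeta(k)+\cB u(k)+\cE w(k),
\end{equation}
where $\cE=\col(I,0,\dots,0)$ and $\cB=\col(0,I,0,\dots,0)$. Note that $\cA_s\cE=\cE A$, and that any product of $L$ matrices $\cA_s$ maps into the range of $\cE$.

Let $\mathcal S$ be the set of values $s$ with $\pi_s:=\Pr\{s_k=s\}>0$. Let $\cF_k$ be generated by $s_k$ and $\{\theta_j:j\le k-L\}$. These $\sigma$-fields increase with $k$.

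\begin{lma}\label{L1}
Under Assumption~\ref{A1} there is a stochastic matrix $(\pi_{ss'})$ with $\Pr\{s_{k+1}=s'\mid\cF_k\}=\pi_{s_ks'}$. Moreover, $y(k)-\eta(k)$ is a function of $(\zeta(k),s_k)$.
\end{lma}
\begin{IEEEproof}
Given $\{\theta_j:j\le k-L\}$, the law of $(\theta_{k-L+1},\dots,\theta_k)$ depends only on $\sigma_L(\theta_{k-L})$, by Assumption~\ref{A1}. After further conditioning on the other entries of $s_k$, it depends only on $s_k$. This vector determines $s_{k+1}$. Finally, $y(k)-\eta(k)=C\bar x(k)+\sum_{l=1}^Lg_l(\theta_{k-l})u(k-l)$.
\end{IEEEproof}

\section{Mean-Square Stabilizability}\label{S3}

\subsection{Markov channels}

By Lemma~\ref{L1}, output feedback can do no better than a controller that observes $\zeta(k)$ and $s_k$. The first theorem shows that, for stabilization, it does equally well.

\begin{thm}\label{T1}
Under Assumptions~\ref{A1} and~\ref{A2}, the following are equivalent.
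\begin{enumerate}
\item The system is mean-square stabilizable.
\item There are $Q_s>0$ and $Y_s$, $s\in\mathcal S$, such that
\begin{equation}\label{LMI}
Q_s>\sum_{s'\in\mathcal S}\pi_{ss'}(\cA_sQ_s+\cB Y_s)^TQ_{s'}^{-1}(\cA_sQ_s+\cB Y_s),\qquad s\in\mathcal S.
\end{equation}
\item For $w=0$ and each $x(0)\in\mathbb R^n$, some input adapted to $\{\cF_k\}$ gives $\sum_k\|\zeta(k)\|^2<\infty$.
\item There are a deterministic periodic causal controller with finite memory and constants $c>0$, $r\in(0,1)$ such that, whenever $(x(0),w,\eta)$ is independent of $\{\theta_k\}$,
\begin{equation}\label{ISS}
\|x(k)\|+\|u(k)\|\le cr^k\|x(0)\|+c\sup_j(\|w(j)\|+\|\eta(j)\|),\qquad k\ge0.
\end{equation}
\end{enumerate}
\end{thm}
\begin{IEEEproof}
Appendix~\ref{AppA} shows that each of 1) and 3) implies 2). Appendix~\ref{AppB} shows that 2) implies 3) and 4). Clearly 4) implies 1).
\end{IEEEproof}

\begin{rmk}
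By Schur complements, \eqref{LMI} is a system of LMIs. Their number is at most $|\Theta|^L$ and can be exponential in the data. The disturbances in 4) need only have bounded second moments. The constant $c$ can be large, so the theorem does not say that NMP zeros are harmless for performance.
\end{rmk}

\subsection{I.i.d.\ channels}

From now on $\{\theta_k\}$ is i.i.d.\ and Assumption~\ref{A2} holds. Choose coordinates with $A=\diag\{A_u,A_{\rm st}\}$ and $B=\col(B_u,B_{\rm st})$, where $A_u$ carries the eigenvalues of modulus at least one. We assume that there are such eigenvalues, since otherwise $u=0$ stabilizes. Define
\begin{equation}\label{mart}
Z=\sum_{j=0}^dA_u^{-j}B_uh_j(\theta),\quad Z_l=\E\{Z\mid\sigma_l(\theta)\},\quad D_l=A_u^{l-1}(Z_l-Z_{l-1}),\quad \mathcal N(\Pi)=\sum_{l=1}^L\E\{D_l^T\Pi D_l\},
\end{equation}
and $\bar B=Z_0$. The upper block of $R_{L+1}$ is $A_u^LZ$, so $Z_L=Z$. The matrix $D_l$ is the part of a packet's effect that is discovered at age $l$.

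A \emph{refinement} is a family of functions $\sigma'_0,\dots,\sigma'_L$ on $\Theta$ such that $\sigma_0'$ is constant and $\sigma'_l$ determines both $\sigma'_{l-1}$ and $\sigma_l$. The subchannels are \emph{independent} if $\theta=(\theta^1,\dots,\theta^m)$ has independent components and $h$ is diagonal, with $h_{ii}$ depending only on $\theta^i$. In that case put
\[
b_i=B_ue_i,\qquad H_i(z)=\E h_{ii}(\theta,z),\qquad \Sigma_i=\sum_{l=1}^L\E\{D_le_ie_i^TD_l^T\}.
\]
The $i$th column of $\bar B$ is then $\bar b_i=H_i(A_u)b_i$.

\begin{thm}\label{T2}
Let $\{\theta_k\}$ be i.i.d.
\begin{enumerate}
\item The system is mean-square stabilizable if and only if there are $\Pi>0$ and $F$ with
\begin{equation}\label{Ric}
\Pi>(A_u+\bar BF)^T\Pi(A_u+\bar BF)+F^T\mathcal N(\Pi)F.
\end{equation}
\item Suppose the subchannels are independent and $P$ has no pole on the unit circle. Let $X_i$ solve $A_uX_iA_u^T-X_i=\bar b_i\bar b_i^T$, and put $X_\gamma=\sum_i\gamma_iX_i$. The system is mean-square stabilizable if and only if
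\begin{equation}\label{rho}
\rho_*:=\inf_{\gamma_1,\dots,\gamma_m>0}\ \max_i\ \gamma_i\tr(X_\gamma^{-1}\Sigma_i)<1,
\end{equation}
where $\rho_*=\infty$ if $\sum_iX_i$ is singular.
\item Both conditions remain necessary if a refinement is used in \eqref{mart}. In case 2) it is to be taken separately for each subchannel.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
Use any refinement in \eqref{mart} and in the definition of $\cF_k$. Let $w=0$, and let $u$ be adapted with finite second moments. Write $\bar x_u$ for the upper block of $\bar x$, and put
\[
\xi(k)=\bar x_u(k)+\sum_{l=1}^LA_u^{l-1}Z_l(\theta_{k-l})u(k-l).
\]
From \eqref{xbar} and $Z_L=Z$,
\begin{equation}\label{xi}
\xi(k+1)=A_u\xi(k)+\bar Bu(k)+\psi(k),\qquad \psi(k)=\sum_{l=1}^LD_l(\theta_{k+1-l})u(k+1-l).
\end{equation}
Given $\cF_k$, the variables $\theta_{k+1-l}$, $1\le l\le L$, are independent, and each is conditioned only on its refined signature of age $l-1$. Hence the terms of $\psi(k)$ have conditional mean zero and are mutually orthogonal. Since $u(j)$ is independent of $\theta_j$,
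\begin{equation}\label{psi}
\E\{\psi(k)\psi(k)^T\}=\sum_{l=1}^L\E\{D_lU_{k+1-l}D_l^T\},\qquad U_j=\E\{u(j)u(j)^T\}.
\end{equation}

Suppose the system is stabilizable. Run the controller of Theorem~\ref{T1}.4 with $w=\eta=0$ from each initial state $\col(e_i,0)$. Its input is adapted, by Lemma~\ref{L1} and induction. Sum $\E\{\xi\xi^T\}$, $\E\{u\xi^T\}$, and $\E\{uu^T\}$ over $k$ and $i$, and call the sums $Q$, $Y$, and $U$. They are finite by \eqref{ISS}. Equations \eqref{xi} and \eqref{psi} give
\[
Q=I+\begin{bmatrix}A_u&\bar B\end{bmatrix}\begin{bmatrix}Q&Y^T\\Y&U\end{bmatrix}\begin{bmatrix}A_u&\bar B\end{bmatrix}^T+\sum_l\E\{D_lUD_l^T\}.
\]
Put $F=YQ^{-1}$, so that $U\ge FQF^T$. Denote the right side of \eqref{Ric} by $\mathcal L(\Pi)$, and the adjoint map by $\mathcal L^*$. We obtain $Q\ge I+\mathcal L^*(Q)$, hence $\sum_k(\mathcal L^*)^k(I)\le Q$. As $\tr\mathcal L^k(I)=\tr(\mathcal L^*)^k(I)$, the series $\Pi=\sum_{k\ge0}\mathcal L^k(I)$ converges. Its sum satisfies \eqref{Ric}.

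Conversely, suppose \eqref{Ric} holds for the signatures themselves, with margin $\epsilon I$. Apply the adapted input $u=F\xi$. By \eqref{psi},
\[
\sum_{k<M}\E\{\psi(k)^T\Pi\psi(k)\}\le\sum_{k<M}\E\{u(k)^T\mathcal N(\Pi)u(k)\}.
\]
Summing the increments of $\E\{\xi^T\Pi\xi\}$ therefore gives $\epsilon\sum_{k<M}\|\xi(k)\|^2\le\xi(0)^T\Pi\xi(0)$ for every $M$. Thus $\xi$, $u$, and $\bar x_u$ have summable second moments. By \eqref{xbar}, so does the stable block of $\bar x$. Theorem~\ref{T1}.3 now gives stabilizability.

For independent subchannels, $D_le_i$ has zero mean and depends only on $\theta^i$. Hence $\mathcal N(\Pi)=\diag\{\tr(\Pi\Sigma_i)\}$. Since \eqref{Ric} is strict, it holds exactly when there is $\Gamma=\diag\{\gamma_i\}>0$ with $\gamma_i\tr(\Pi\Sigma_i)<1$ and
\[
\Pi>(A_u+\bar BF)^T\Pi(A_u+\bar BF)+F^T\Gamma^{-1}F.
\]
With $S=\Pi^{-1}$, the minimum of the right side over $F$ is $A_u^T(S+\bar B\Gamma\bar B^T)^{-1}A_u$. By Schur complements, the conditions become
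\begin{equation}\label{Sform}
S>0,\qquad A_uSA_u^T-S<\bar B\Gamma\bar B^T,\qquad \gamma_i\tr(S^{-1}\Sigma_i)<1.
\end{equation}
In case 2), $A_u^{-1}$ is stable, so \eqref{Sform} implies $S<X_\gamma$ and then \eqref{rho}. Conversely, given \eqref{rho}, take $S=X_\gamma-\epsilon J$ with $A_uJA_u^T-J=I$ and $\epsilon$ small. The necessity arguments allowed any refinement, which proves 3).
\end{IEEEproof}

We next compute $\Sigma_i$ for independent random-delay subchannels. Zero columns of $P$ are deleted. Let $\tau_i\le n$ be the relative degree of column $i$, the least $\tau$ with $CA^{\tau-1}Be_i\ne0$. Put $p_{ij}=\Pr\{\chi_i=j\}$ and $q_{ij}=\Pr\{\chi_i\ge j\}$, the latter including loss. For $j\le\bar\chi$ define
\begin{equation}\label{phi}
\kappa_{ij}=\frac{p_{ij}q_{i,j+1}}{q_{ij}},\qquad
\phi_{ij}(z)=\alpha_{ij}(z)-\frac1{q_{i,j+1}}\sum_{l=j+1}^{\bar\chi}p_{il}z^{j-l}\alpha_{il}(z),
\end{equation}
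with both set to zero if $q_{i,j+1}=0$. Call receiver $i$ \emph{prompt} if $\alpha_{ij}(\infty)\ne0$ whenever $j\le\bar\chi$ and $p_{ij}>0$. Constant weights are always prompt once the delays with weight zero are counted as losses.

\begin{lma}\label{L2}
The functions $\min\{\theta^i,l-\tau_i+1\}$ form a refinement, for which
\begin{equation}\label{Sigma}
\Sigma_i=\sum_{j=0}^{\bar\chi}\kappa_{ij}f_{ij}f_{ij}^T,\qquad f_{ij}=A_u^{\tau_i-1}\phi_{ij}(A_u)b_i.
\end{equation}
If receiver $i$ is prompt, \eqref{Sigma} holds for the signatures themselves. For every receiver,
\begin{equation}\label{spec}
\E|h_{ii}(\theta,z)-H_i(z)|^2=\sum_j\kappa_{ij}|\phi_{ij}(z)|^2,\qquad |z|=1.
\end{equation}
If $q_{i,\bar\chi+1}>0$, then every tuple of polynomials $(\phi_{ij})_{j\le\bar\chi}$ in $z^{-1}$ arises from a receiver, $\phi_{ij}(\infty)=\alpha_{ij}(\infty)$, and
\begin{equation}\label{H}
H_i(z)=\sum_j\frac{p_{ij}}{q_{ij}}z^{-j}\phi_{ij}(z).
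\end{equation}
\end{lma}
\begin{IEEEproof}
See Appendix~\ref{AppC}.
\end{IEEEproof}

\begin{rmk}
With $f_i=\col_j(\sqrt{\kappa_{ij}}f_{ij})$, the inequality $\gamma_i\tr(X_\gamma^{-1}\Sigma_i)<\mu$ reads $\mu(I\otimes X_\gamma)>\gamma_if_if_i^T$. So \eqref{rho} is a GEVP \cite{Boyd} in $m$ variables.

Let $\Phi_i$ be the MP spectral factor of \eqref{spec}. Up to state coordinates, $\rho_{\min}$ in \cite[Theorem 2]{LLS} is \eqref{rho} with the vectors $\sqrt{\kappa_{ij}}f_{ij}$ replaced by the single vector $A_u^{\tau_i-1}\Phi_i(A_u)b_i$. In \cite[Theorem 3]{LLS}, an NMP zero $z_i$ adds the factor $(I-z_i^*A_u)(A_u-z_iI)^{-1}$, which is absent from \eqref{Sigma}. For pure packet loss and the plants of \cite[Theorem 2]{LLS}, the two values coincide, so no causal controller improves on that theorem.
\end{rmk}

\begin{rmk}\label{R3}
For $P=1/(z-\lambda)$ with $|\lambda|>1$, constant weights, and $H(\lambda)\neq0$, the two formulas give
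\[
\rho_{\min}=(\lambda^2-1)\frac{\Phi(\lambda)^2}{H(\lambda)^2},\qquad
\rho_*=(\lambda^2-1)\frac{\sum_j\kappa_j\phi_j(\lambda)^2}{H(\lambda)^2}.
\]
Suppose a packet has at least three possible outcomes, counting loss and the zero-weight delays as one. Then at least two $\kappa_j$ are positive, and the corresponding $\phi_j$ have different degrees. The vector $(\sqrt{\kappa_j}\phi_j/\Phi)_j$ is therefore nonconstant. It is analytic outside the unit disk and has norm one on the circle, so the maximum principle gives $\rho_*<\rho_{\min}$.
\end{rmk}

\subsection{Design of the receivers}

Now only the plant and the delay distributions are given, with $\Pr\{\chi_i<\infty\}>0$ for every $i$. The deadline $\bar\chi$ and the receivers are free. Call subchannel $i$ \emph{reliable} if $q_{ij}=0$ for some $j$. For the other subchannels put
\[
c_{ij}=\frac1{q_{i,j+1}}-\frac1{q_{ij}},
\]
which equals $(p_{ij}/q_{ij})^2/\kappa_{ij}$ when $p_{ij}>0$. Let the columns of $V_i$ be a basis of $\operatorname{span}\{A_u^kb_i:k\ge0\}$, empty if $b_i=0$. Define $A_i$ by $A_uV_i=V_iA_i$.

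We use the following least-squares fact. Let $W_j>0$, and suppose $\Xi=\sum_jM_jW_jM_j^T$ converges and is positive definite. The minimum of $\sum_ja_j^TW_j^{-1}a_j$ subject to $\sum_jM_ja_j=a$ is $a^T\Xi^{-1}a$. Consequently,
\begin{equation}\label{LS}
\text{this minimum is less than one if and only if }\ \Xi>aa^T.
\end{equation}

\begin{thm}\label{T3}
Consider independent i.i.d.\ random-delay subchannels and a plant with no pole on the unit circle. There are receivers for which the system is mean-square stabilizable if and only if there are an integer $N$, vectors $\beta_i$, and matrices $S_i>0$ with the following properties. The solution $X$ of $A_uXA_u^T-X=\sum_iV_i\beta_i\beta_i^TV_i^T$ satisfies
\begin{equation}\label{D1}
X>V_iS_iV_i^T,\qquad i=1,\dots,m,
\end{equation}
and, for every subchannel that is not reliable,
\begin{equation}\label{D2}
\sum_{j=0}^Nc_{ij}A_i^{-j}S_iA_i^{-jT}>A_i^{\tau_i-1}\beta_i\beta_i^TA_i^{(\tau_i-1)T}.
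\end{equation}
\end{thm}

\begin{IEEEproof}
Given a receiver, write $\bar b_i=V_i\beta_i$ and $f_{ij}=V_ia_{ij}$. For a subchannel that is not reliable, \eqref{H} and \eqref{Sigma} give, for any $X>0$,
\begin{equation}\label{coords}
\sum_j\frac{p_{ij}}{q_{ij}}A_i^{-j}a_{ij}=A_i^{\tau_i-1}\beta_i,\qquad
\tr(X^{-1}\Sigma_i)=\sum_j\kappa_{ij}a_{ij}^TV_i^TX^{-1}V_ia_{ij}.
\end{equation}
Also, \eqref{D1} is equivalent to $X>0$ and $V_i^TX^{-1}V_i<S_i^{-1}$. We apply \eqref{LS} with $M_j=(p_{ij}/q_{ij})A_i^{-j}$ and $W_j=S_i/\kappa_{ij}$, over the indices $j\le\bar\chi$ with $p_{ij}>0$.

Suppose some receivers permit stabilization. Append zero filters, if necessary, so that each subchannel has such an index. By Theorem~\ref{T2}.3, condition \eqref{rho} holds with the matrices \eqref{Sigma}, whether or not the receivers are prompt. Multiplying receiver $i$ by $\sqrt{\gamma_i}$ multiplies $X_i$ and $\Sigma_i$ by $\gamma_i$. We may thus assume $X=\sum_iX_i>0$ and $\tr(X^{-1}\Sigma_i)<1$. Choose $S_i^{-1}$ slightly larger than $V_i^TX^{-1}V_i$. Then \eqref{D1} holds, and \eqref{coords} and \eqref{LS} give \eqref{D2} with $N=\bar\chi$.

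Conversely, assume \eqref{D1} and \eqref{D2}. Increase $N$ beyond all delays of the reliable subchannels, and take $\bar\chi=N$. Every vector in the range of $V_i$ equals $\varphi(A_u)b_i$ for some polynomial $\varphi$ in $z^{-1}$.

For a reliable subchannel take $\alpha_{ij}=z^{j-N}\varphi(z)$, where $A_u^{-N}\varphi(A_u)b_i=V_i\beta_i$. The subchannel becomes deterministic, with $\bar b_i=V_i\beta_i$ and $\Sigma_i=0$.

For any other subchannel, \eqref{LS} provides $a_{ij}$ satisfying the first equation of \eqref{coords} and $\sum_j\kappa_{ij}a_{ij}^TS_i^{-1}a_{ij}<1$. Choose polynomials $\phi_{ij}$ with $A_u^{\tau_i-1}\phi_{ij}(A_u)b_i=V_ia_{ij}$. The polynomial $\det(I-z^{-1}A_u)$ vanishes at $A_u$ and equals one at infinity, so adding a multiple of it ensures $\phi_{ij}(\infty)\ne0$. Lemma~\ref{L2} yields a prompt receiver with $\bar b_i=V_i\beta_i$ and $\tr(X^{-1}\Sigma_i)<1$. Hence \eqref{rho} holds with all $\gamma_i=1$.
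\end{IEEEproof}

\begin{rmk}
When the directions of the $\beta_i$ are fixed, \eqref{D1} and \eqref{D2} are LMIs in $|\beta_i|^2$ and $S_i$ for each $N$. For $m>1$ we do not claim that the search over directions is convex. For $m=1$ no search is needed, as shown next. We drop the index $i$.
\end{rmk}

\begin{thm}\label{T4}
In the setting of Theorem~\ref{T3}, let $m=1$ and $q_k>0$ for all $k$. For a vector $a$, consider the condition
\begin{equation}\label{odds}
\sum_{k=1}^N\frac{\Pr\{\chi<k\}}{\Pr\{\chi\ge k\}}\,A_u^{-k}bb^TA_u^{-kT}>aa^T\quad\text{for some }N.
\end{equation}
\begin{enumerate}
\item Some receiver and causal controller stabilize the system if and only if \eqref{odds} holds with $a=A_u^{\tau-1}b$.
\item Let $P$ be SISO with no zero on the unit circle, and let $N_{in}(z)=\prod_l(z-z_l)/(1-z_l^*z)$, the product running over its NMP zeros with multiplicity. Some receiver and LTI controller stabilize the system, with the nominal loop internally stable as in \cite{LLS}, if and only if \eqref{odds} holds with $a=A_u^{\tau-1}N_{in}(A_u)^{-1}b$.
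\end{enumerate}
In particular, for MP SISO plants with designed receivers, LTI controllers attain the limit for all causal controllers.
\end{thm}

\begin{IEEEproof}
Let $X_b=\sum_{k\ge1}A_u^{-k}bb^TA_u^{-kT}$, which is positive definite by controllability. The sums of the $c_j$ telescope, so
\[
\Xi_N:=\sum_{j=0}^Nc_jA_u^{-j}X_bA_u^{-jT}=\sum_{k\ge1}\Big(\frac1{q_{\min\{k,N+1\}}}-1\Big)A_u^{-k}bb^TA_u^{-kT}.
\]
This series dominates the $N$th sum in \eqref{odds}, and each of its partial sums is dominated by a sum in \eqref{odds}. Hence \eqref{odds} is equivalent to $\Xi_N>aa^T$ for some $N$.

For 1), take $V=I$ in Theorem~\ref{T3} and write $\beta=\varphi(A_u)b$. Then $X=\varphi(A_u)X_b\varphi(A_u)^T$, so \eqref{D1} forces $\varphi(A_u)$ to be invertible. This matrix commutes with $A_u$, and a congruence reduces the conditions to the case $\beta=b$. Letting $S$ increase to $X_b$ shows that they are equivalent to $\Xi_N>aa^T$.

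For 2), let $u=Ky$ and $G=KP/(1-PHK)$. The nominal loop is internally stable exactly when $G$, $G/P$, and $P(1+GH)$ are stable and proper. Equivalently,
\begin{equation}\label{interp}
G=-z^{-\tau}N_{in}G_0,\qquad G_0\in\mathcal{RH}_\infty,\qquad (G_0H)(A_u)=A_u^{\tau}N_{in}(A_u)^{-1}.
\end{equation}
Every such $G$ comes from the proper controller $K=G/(P(1+GH))$. By \cite[Lemma 2(i)]{Li2021}, or \cite[Theorem 1 and Remark 1]{LLS}, a nominally stable loop is mean-square stable if and only if $\|G\Phi\|_2<1$. By \eqref{spec}, this means $\sum_j\kappa_j\|G_0\phi_j\|_2^2<1$.

Write $G_0\phi_j=\sum_{l\ge0}a_{jl}z^{-l}$. Since $b$ is cyclic for $A_u$, \eqref{H} turns the interpolation condition in \eqref{interp} and the norm condition into
\[
\sum_{j\le\bar\chi}\sum_{l\ge0}\frac{p_j}{q_j}a_{jl}A_u^{-(j+l+1)}b=a,\qquad \sum_{j\le\bar\chi}\sum_{l\ge0}\kappa_ja_{jl}^2<1.
\]
By \eqref{LS}, these imply $\Xi_{\bar\chi}>aa^T$. Conversely, if $\Xi_N>aa^T$, the inequality persists when $l$ is restricted to a large finite range. Then \eqref{LS} gives a solution with finitely many nonzero $a_{jl}$. Take $\bar\chi=N$, $G_0=1$, and $\phi_j=\sum_la_{jl}z^{-l}$, and obtain the receiver from Lemma~\ref{L2}.
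\end{IEEEproof}

\section{Numerical Examples}\label{S4}

\subsection{Example 1}

Let $P=1/(z-2)$. A packet has delay $0$ with probability $0.6$, has delay $1$ with probability $0.3$, and is otherwise lost. For $\alpha_0=\alpha_1=1$,
\[
H=0.6+0.3z^{-1},\quad \Phi=0.6-0.3z^{-1},\quad (\kappa_0,\kappa_1)=(0.24,0.075),\quad (\phi_0,\phi_1)=(1-0.75z^{-1},1).
\]
Remark~\ref{R3} gives $\rho_{\min}=1.08$ and $\rho_*=0.9$. The system is stabilizable, but not by an LTI controller. For the NMP plant $(z-3)/(z(z-2))$, the value $\rho_{\min}$ rises to $27$ while $\rho_*$ remains $0.9$.

Return to $P=1/(z-2)$. The series in \eqref{odds} sums to $1.5/4+9/12=9/8>1$, so an LTI controller succeeds with a suitable receiver. One choice is $\alpha_0=1+1.5z^{-1}$, $\alpha_1=2$, and $G=-(10/9)/(z-1/2)$. It gives $G(2)H(2)=-1$, $|\Phi|^2=0.54$, and $\|G\Phi\|_2^2=8/9$.

No constant weights achieve this. The constraints $G(\infty)=0$ and $G(2)H(2)=-1$ imply $\|G\Phi\|_2^2\ge3\Phi(2)^2/H(2)^2$. For the weights $(0,1)$ this bound is $28$. For the weights $(1,\alpha)$, write $\Phi=t_0-t_1z^{-1}$. Then $t_0^2+t_1^2=0.24+0.21\alpha^2$ and $t_0t_1=0.18\alpha$, and the Cauchy--Schwarz inequality gives
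\[
t_0^2-t_1^2=\sqrt{(0.24-0.21\alpha^2)^2+0.072\alpha^2}\ge0.4(0.24-0.21\alpha^2)+0.24\alpha.
\]
It follows that $3\Phi(2)^2-H(2)^2\ge0.198-0.45\alpha+0.27675\alpha^2>0$ for every real $\alpha$.

\subsection{Example 2}\label{Ex2}

Let $P=\begin{bmatrix}1/(z-4)&1/(z+4)\end{bmatrix}$, so that $y=x_1+x_2$ and the poles are $\lambda_{1,2}=\pm4$. The two inputs are lost independently with probability $0.06$ and otherwise arrive at once, with weight one. This plant is not left-invertible and is not covered by Theorems 2 and 3 of \cite{LLS}. Theorem~\ref{T2} gives $\rho_*=15\cdot0.06/0.94<1$.

No linear controller $u(k)=\sum_{j\le k}K_{kj}y(j)$ with deterministic gains stabilizes it. To see this, put $J_i(k)=\|x_i(k)\|^2$, which is positive for $k\ge1$. Then
\[
J_i(k+1)\ge0.96J_i(k)+0.94\|\lambda_ix_i(k)+u_i(k)\|^2.
\]
If $\|u_i(k)\|^2\le4J_i(k)$ for some $i$, then $J_i(k+1)\ge4.72J_i(k)$.

Otherwise, the two errors $\varepsilon_i=u_{d,i}(k)-0.94u_i(k)$ have variances $n_i>0.225J_i(k)$. They are orthogonal to each other, to the signals $x,y,u$ up to time $k$, and to $v(k)$. The input $u_i(k+1)$ depends on them only through a multiple of $\varepsilon_1+\varepsilon_2$. Hence
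\[
\|\lambda_ix_i(k+1)+u_i(k+1)\|^2\ge\frac{16n_1n_2}{n_1+n_2}\ge1.8\min\{J_1(k),J_2(k)\}.
\]
The index with the smaller $J_i(k)$ therefore has $J_i(k+2)\ge1.69J_i(k)$. In both cases $J_1J_2$ grows by a factor of at least $1.69\cdot0.96^2>1.5$ in two steps, so it is unbounded.

\section{Conclusion}\label{S5}

For finite-state FIR channels satisfying Assumption~\ref{A1}, mean-square stabilizability by causal output feedback is decided by LMIs for every strictly proper plant. For independent i.i.d.\ delays and no poles on the unit circle, the plant enters only through its unstable input dynamics and the relative degrees of its columns. In that setting the limit over all FIR receivers was also determined, in closed form for one input. Continuously distributed channel gains and Markov channels that violate Assumption~\ref{A1} are not covered.

\appendices

\section{Proof of Theorem~\ref{T1}: Necessity}\label{AppA}

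Put $\Pi_s^0=0$ and $\bar\Pi^t_s=\sum_{s'}\pi_{ss'}\Pi^t_{s'}$, and define
\begin{equation}\label{DP}
\zeta^T\Pi_s^{t+1}\zeta=|\zeta|^2+\min_u(\cA_s\zeta+\cB u)^T\bar\Pi_s^t(\cA_s\zeta+\cB u).
\end{equation}
These matrices are nondecreasing in $t$ and at least $I$ for $t\ge1$. Let $\mathcal X$ be the subspace of those $x$ for which $x^T\cE^T\Pi_s^t\cE x$ is bounded over $s$ and $t$. We first show that $\mathcal X=\mathbb R^n$.

Under 1), enlarge $\cF_k$ by the seed and $v(0),\dots,v(k-1)$. This preserves the Markov property in Lemma~\ref{L1}. By that lemma and induction, $\zeta(k)$ and $u(k)$ are adapted. Put $W=\cE B\Sigma_vB^T\cE^T$ under 1), and $W=0$ under 3). Let $\mu_t=\sum_s\pi_s\tr(\Pi_s^tW)$. From \eqref{lift} and \eqref{DP},
\[
\|\zeta(k)\|^2+\E\{\zeta(k+1)^T\Pi^t_{s_{k+1}}\zeta(k+1)\}\ge\E\{\zeta(k)^T\Pi^{t+1}_{s_k}\zeta(k)\}+\mu_t.
\]
Take $t=M-1-k$ and sum over $k<M$:
\begin{equation}\label{cost}
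\sum_{k<M}\|\zeta(k)\|^2\ge\sum_s\pi_sx(0)^T\cE^T\Pi_s^M\cE x(0)+\sum_{t<M}\mu_t.
\end{equation}
Under 3), this gives $\mathcal X=\mathbb R^n$ at once.

Under 1), the left side of \eqref{cost} is $O(M)$. The nondecreasing sequence $\mu_t$ is therefore bounded. Since $\Sigma_v>0$, the subspace $\mathcal X$ contains the range of $B$. Taking $u=0$ in \eqref{DP} and using $\cA_s\cE=\cE A$ shows that $Ax\in\mathcal X$ implies $x\in\mathcal X$. The preimage of $\mathcal X$ under $A$ has dimension at least $\dim\mathcal X$, so it equals $\mathcal X$. Thus $\mathcal X$ is $A$-invariant, and controllability gives $\mathcal X=\mathbb R^n$.

Now $L$ steps of zero input bring any $\zeta$ into the range of $\cE$. Hence the matrices $\Pi_s^t$ are bounded, and they converge to limits $\Pi_s\ge I$. Since $\cB^T\bar\Pi_s^t\cB\ge I$ for $t\ge1$, the minimizing gains in \eqref{DP} converge as well, say to $F_s$. In the limit,
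\[
\Pi_s=I+(\cA_s+\cB F_s)^T\Big(\sum_{s'}\pi_{ss'}\Pi_{s'}\Big)(\cA_s+\cB F_s).
\]
Then $Q_s=\Pi_s^{-1}$ and $Y_s=F_sQ_s$ satisfy \eqref{LMI}.

\section{Proof of Theorem~\ref{T1}: Sufficiency}\label{AppB}

Assume \eqref{LMI} and put $F_s=Y_sQ_s^{-1}$. For $w=0$ and $u(k)=F_{s_k}\zeta(k)$, Lemma~\ref{L1} gives
\begin{equation}\label{lyap}
\E\{\zeta(k+1)^TQ_{s_{k+1}}^{-1}\zeta(k+1)\mid\cF_k\}\le r_0\,\zeta(k)^TQ_{s_k}^{-1}\zeta(k)
\end{equation}
for some $r_0\in(0,1)$. This proves 3). For 4) we build a controller that works in blocks of length $M=N+L$, and describe the block starting at time $0$.

\emph{Step 1: an ideal input.}
Define the history $\omega_k=(\sigma_{k-j}(\theta_j))_{0\le j<k}$. It determines $\omega_{k-1}$. The histories of positive probability with $0\le k<N$ therefore form a finite tree, rooted at the empty history. For $k\ge L$, $\omega_k$ determines $s_k$.

With $w=0$, apply $u(k)=F_{s_k}\zeta(k)$ for $L\le k<N$, and $u(k)=0$ in the rest of the block. This input has the form $u(k)=K(\omega_k)x(0)$ for $k<N$. It gives $x(M)=\Psi x(0)$, where the matrix $\Psi$ depends on the channel states in the block. By \eqref{lyap},
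\[
\E\{|\Psi x|^2\mid\theta_j,\ j<0\}\le c_0r_0^{N-L}|x|^2,
\]
with $c_0$ independent of $N$. Fix $N>L$ so that $c_0r_0^{N-L}\le1/16$.

\emph{Step 2: inputs that identify the history.}
For a map $a$ from the nodes of the tree to $\mathbb R^m$, put
\[
y_a(\omega_k)=\sum_{j<k}g_{k-j}(\theta_j)a(\omega_j).
\]
Call $a$ \emph{separating} if $y_a$ takes different values at different children of each node. Two such children have the same ancestors and differ in at least one of the matrices $g_{k-j}(\theta_j)$. The difference of their values is therefore a nonzero linear function of $a$. So the maps that are not separating lie in finitely many proper subspaces, and the separating maps are dense.

Let $\epsilon\in(0,1]$, and take a finite $\epsilon$-net of the unit sphere of $\mathbb R^n$. For each point $e$ of the net, choose a separating map $a_e$ with $|a_e(\omega)-K(\omega)e|\le\epsilon$ at every node. Let $\delta>0$ be a lower bound for the distances between the values of $y_{a_e}$ at different children of a node, over all nodes and all $e$.

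\emph{Step 3: the controller.}
A block begins with an estimate $\hat x$ of $x(0)$. In the first block $\hat x=0$. Put $\varrho=|\hat x|$, and choose a net point $e$ with $|\hat x-\varrho e|\le\epsilon\varrho$. Let $\hat\omega_0$ be the root. For $1\le k<N$, let $\hat\omega_k$ be a child of $\hat\omega_{k-1}$ that minimizes
\[
|y(k)-CA^k\hat x-\varrho\,y_{a_e}(\hat\omega_k)|.
\]
All ties are broken in a fixed order. Apply $u(k)=\varrho\,a_e(\hat\omega_k)$ for $k<N$, and $u(k)=0$ for $N\le k<M$.

Then $u_d$ vanishes during the last $n$ steps of the block, and the next block starts with an empty channel. Its estimate is
\[
A^n\mathcal O^\dagger\col(y(M-n),\dots,y(M-1)),
\]
where $\mathcal O^\dagger$ is a left inverse of the observability matrix. The error of this estimate is at most a constant times $\sum_{k<M}(|w(k)|+|\eta(k)|)$, whether or not the history was identified correctly.

\emph{Step 4: a pathwise bound.}
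Put
\[
\nu=|x(0)-\hat x|+\sum_{k<M}(|w(k)|+|\eta(k)|).
\]
The constants $c_1,c_2$ below do not depend on $\epsilon$. If $\hat\omega_{k-1}=\omega_{k-1}$, then
\[
|y(k)-CA^k\hat x-\varrho\,y_{a_e}(\omega_k)|\le c_1\nu.
\]
Suppose first that $\varrho\delta>2c_1\nu$. By induction, $\hat\omega_k=\omega_k$ for all $k<N$. Since $\varrho\le|x(0)|+\nu$, each $u(k)$ differs from $K(\omega_k)x(0)$ by at most a constant times $\epsilon|x(0)|+\nu$. Hence
\[
|x(M)-\Psi x(0)|\le c_2(\epsilon|x(0)|+\nu).
\]
Suppose instead that $\varrho\le2c_1\nu/\delta$. All inputs are bounded by a constant times $\varrho$, and $|x(0)|\le\varrho+\nu$. So $|x(M)|$ is bounded by a constant times $\nu$, where the constant depends on $\delta$.

Fix $\epsilon$ with $c_2\epsilon\le1/4$, which also fixes $\delta$. In both cases, almost surely,
\begin{equation}\label{path}
|x(M)|\le|\Psi x(0)|+\tfrac14|x(0)|+c_3\nu,\qquad |x(k)|+|u(k)|\le c_3(|x(0)|+\nu)\quad(0\le k<M).
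\end{equation}

\emph{Step 5: second moments.}
The state $x(tM)$ is a function of $(x(0),w,\eta)$ and $\{\theta_j:j<tM\}$. By independence and Step 1, the matrix $\Psi$ of the block starting at $tM$ satisfies $\|\Psi x(tM)\|\le\frac14\|x(tM)\|$. Put $\bar w=\sup_j(\|w(j)\|+\|\eta(j)\|)$. Step 3 gives $\|\nu\|\le c_4\bar w$ in every block after the first, and $\|\nu\|\le\|x(0)\|+c_4\bar w$ in the first. From \eqref{path},
\[
\|x((t+1)M)\|\le\tfrac12\|x(tM)\|+c_3c_4\bar w,\qquad t\ge1.
\]
Iterating this, and using \eqref{path} for the first block and inside each block, proves \eqref{ISS}.

\section{Proof of Lemma~\ref{L2}}\label{AppC}

Fix $i$ and drop it from the notation, writing $\theta$ for $\theta^i$. The corresponding column of $Ph$ is $P(z)e_iz^{-\theta}\alpha_\theta(z)$. Its first $l$ Markov parameters vanish if $\theta>l-\tau$, so they are determined by $\min\{\theta,l-\tau+1\}$. This proves the refinement property. If the receiver is prompt and $\theta\le\bar\chi$, the first nonzero Markov parameter has index $\theta+\tau$. If $\theta=\bar\chi+1$, they all vanish. For a prompt receiver the signature thus determines $\min\{\theta,l-\tau+1\}$ as well.

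Consider the martingale $M_j(z)=\E\{z^{-\theta}\alpha_\theta(z)\mid\min\{\theta,j\}\}$, $0\le j\le\bar\chi+1$. It starts at $H$ and ends at $h_{ii}$. Put $m_j=\E\{z^{-\theta}\alpha_\theta\mid\theta\ge j\}$. When $q_{j+1}>0$, definition \eqref{phi} reads $z^{-j}\phi_j=z^{-j}\alpha_j-m_{j+1}$. Hence
\[
m_j-m_{j+1}=\frac{p_j}{q_j}z^{-j}\phi_j,\qquad
M_{j+1}-M_j=\Big(\mathbf 1\{\theta=j\}-\frac{p_j}{q_j}\mathbf 1\{\theta\ge j\}\Big)z^{-j}\phi_j.
\]
The factor in parentheses has variance $\kappa_j$. When $q_{j+1}=0$, the increment vanishes almost surely. Orthogonality of the increments gives \eqref{spec}.

For the refinement, $D_{j+\tau}e_i=A_u^{j+\tau-1}(M_{j+1}-M_j)(A_u)b$ for $0\le j\le\bar\chi$, and the other $D_le_i$ vanish. Since $\bar\chi+\tau\le L$, this gives \eqref{Sigma}.

If $q_{\bar\chi+1}>0$, then $m_{\bar\chi+1}=0$, and summing $m_j-m_{j+1}$ gives \eqref{H}. In this case \eqref{phi} can be solved successively for $\alpha_{\bar\chi},\dots,\alpha_0$. Setting $z=\infty$ there gives $\phi_j(\infty)=\alpha_j(\infty)$.

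\end{document}
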